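\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\natinf}{\overline{\nat}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\type}{\mathsf{type}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\back}{\mathsf{back}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\NEXP}{\textsf{NEXPTIME}}

\title{Stackelberg-Pareto Synthesis without a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Stackelberg games on finite weighted graphs. Player~$0$ commits to a strategy, and Player~$1$ answers with a play that is Pareto-optimal for the costs of reaching several targets, all measured by one non-negative weight function. Synthesis was known to be decidable when Player~$0$ must reach a target before this same weight exceeds a given bound. We remove the deadline: the problem is \NEXP-complete for $\omega$-regular objectives of Player~$0$, given as parity conditions or B\"uchi automata, even if Player~$1$ also has such objectives. The same complexity holds when Player~$0$ has several cost bounds with weight functions of his own, or a mean-payoff objective against a Player~$1$ who only has targets. In the original model, the least achievable bound is computable, and it is infinite or at most exponential. The key result is that every strategy can be slowed down so that it has only exponentially many Pareto-optimal costs, without creating new long-run behaviors among the rational responses. In contrast, a single weight function with negative values makes the problem undecidable.
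\end{abstract}

\section{Introduction}

\emph{Reactive synthesis} aims at building a controller that is correct against its environment. The interaction is usually modeled as a game on a graph in which the environment is hostile. An environment made of users or of other programs has goals of its own, however, and a controller may rely on these goals being pursued \emph{rationally}.

\emph{Stackelberg-Pareto synthesis} (SPS), due to Bruy\`ere, Raskin and Tamines~\cite{BRT}, is one way of making this precise. The leader, Player~$0$, commits to a strategy. The follower, Player~$1$, has several objectives and selects a play that is Pareto-optimal among those that the strategy allows. Every such play must satisfy the leader's objective.

Brihaye, Bruy\`ere and Reghem~\cite{BBR} introduced a quantitative version. Edges have non-negative weights, which we think of as durations, and the follower wants to reach each of his targets early. They proved that the problem is \NEXP-complete when the leader has to reach his own target by a given \emph{deadline}~$B$. Their proof depends on the deadline. After time $B$ the leader has already won on all rational responses, so cycles can be deleted from them, and the resulting bounds grow with $B$. This leaves out specifications such as ``eventually reach the target'' or ``serve every request''. It also does not tell whether \emph{some} deadline can be met.

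\paragraph{Our contribution.}
We keep the assumption that the follower's targets share one non-negative weight function, and we solve the problem without a deadline.
\begin{itemize}
\item The SPS problem is \NEXP-complete when the leader has a parity objective and the follower has both quantitative reachability objectives and parity objectives. Exponential memory suffices (Theorem~\ref{thm:main}).
\item The complexity is unchanged for objectives given by nondeterministic B\"uchi automata, for a leader with several cost bounds and weight functions of his own, and for a mean-payoff leader facing a follower who only has targets (Theorem~\ref{thm:other}). The second case contains the main theorem of~\cite{BBR} and answers its question about several objectives for the leader.
\item In the model of~\cite{BBR}, the least achievable deadline is computable. It is infinite or at most exponential, and deciding which is \NEXP-complete (Theorem~\ref{thm:value}).
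\item If the single weight function may take negative values, the problem of~\cite{BBR} is undecidable, even on a fixed graph (Theorem~\ref{thm:neg}). This answers another question of~\cite{BBR}.
\end{itemize}

The main step is a bound on the \emph{number} of Pareto-optimal costs that holds for all prefix-independent objectives (Theorem~\ref{thm:front}). We obtain it by inserting cycles. Plays that have fallen behind are made to wait for the plays that are ahead of them. If the waiting times are placed carefully, dominated plays stay dominated, and all but exponentially many of the other costs become dominated too. A second step removes the excess waiting.

\paragraph{Related work.}
Rational synthesis with several followers was introduced in~\cite{FKL,KPV}, and its complexity for $\omega$-regular objectives is studied in~\cite{CFGR}. Stackelberg games with one mean-payoff or discounted-sum follower are studied in~\cite{FGR}. The SPS problem for Boolean objectives is solved in~\cite{BRT,BFRT}. We borrow from these two papers and from~\cite{BBR} the description of a solution by a tree of witnesses with punishing strategies, and the decomposition of this tree into regions. Our \NEXP\ lower bounds are inherited from~\cite{BRT}.

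Bruy\`ere, Grandmont and Raskin~\cite{BGR} give every target its own weight function. They solve verification and cooperative synthesis, and leave the non-cooperative Pareto problem open for non-negative weights. For integer weights they prove it undecidable, using several weight functions. Our results allow separate weight functions for the leader, but not for the different targets of the follower. With unit weights, the follower's preference is an $\omega$-automatic relation. This does not by itself give an algorithm, since non-cooperative synthesis for such relations is undecidable already with two players~\cite{BFGR}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} contains the definitions and the main statements. Section~\ref{sec:slow} explains how to slow down a strategy. Sections~\ref{sec:number} and~\ref{sec:height} bound the number and then the size of the costs that a solution needs. Section~\ref{sec:complexity} gives the algorithms, and Section~\ref{sec:neg} treats negative weights. We conclude in Section~\ref{sec:conclusion}.

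\section{Preliminaries and Studied Problem}\label{sec:prelim}

\subsection{Graph Games}

\paragraph{Game arenas.}
An \emph{arena} $A=(V,V_0,V_1,E,v_0,w)$ consists of a finite directed graph $(V,E)$ without dead ends, a partition of $V$ between the two players, an initial vertex $v_0$, and a weight function $w\colon E\to\nat$ encoded in binary. We put $n=|V|$ and $W=\max(1,\max_e w(e))$.

\paragraph{Plays and strategies.}
\emph{Plays} and \emph{histories} are the infinite and finite paths from $v_0$. A history $h$ has a last vertex $\last(h)$ and a total weight $w(h)$, also called its \emph{time}. A \emph{strategy} $\sigma$ of Player~$0$ maps each history ending in $V_0$ to a successor of its last vertex. The plays and histories that follow these choices are called \emph{$\sigma$-plays} and \emph{$\sigma$-histories}. The memory size of $\sigma$ is the number of states of a Mealy machine that implements it.

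\paragraph{Objectives and reachability costs.}
An objective $\Omega\subseteq V^\omega$ is \emph{prefix-independent} if two words with a common suffix are both inside or both outside $\Omega$. A \emph{parity} objective gives a priority to each vertex and requires the least priority seen infinitely often to be even. For a target $T\subseteq V$, the cost $\cost_T$ of a play or history is the weight of its shortest prefix ending in $T$, and $\infty$ if there is none. We write $\natinf=\nat\cup\{\infty\}$.

\subsection{Stackelberg-Pareto Synthesis Problem}

\paragraph{Stackelberg-Pareto games.}
An \emph{SP game} consists of an arena, an objective $\Omega_0$ for Player~$0$, and targets $T_1,\dots,T_t$ and objectives $\Omega_1,\dots,\Omega_s$ for Player~$1$, where $t\ge1$ and $s\ge0$. Unless stated otherwise, $\Omega_0,\dots,\Omega_s$ are arbitrary prefix-independent objectives. In a \emph{parity SP game} they are parity objectives, and $m$ denotes the sum of their numbers of priorities. Thus $s<m$.

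The \emph{cost} of a play $\rho$ is a vector $\cost(\rho)\in\natinf^t\times\{0,1\}^s$. Its \emph{time components} are the $\cost_{T_i}(\rho)$. Its $j$-th Boolean component is $0$ if $\rho\in\Omega_j$, and $1$ otherwise. For a history $h$, the vector $\cost(h)\in\natinf^t$ has time components only. An index $i$ always refers to a time component.

Vectors are ordered componentwise, and $c<b$ means $c\le b$ and $c\ne b$. In this case $c$ \emph{dominates} $b$. A comparison between a cost and a vector of $\natinf^t$ ignores the Boolean components. The \emph{type} of a cost $c$, written $\type(c)$, is obtained by replacing every finite time component by $0$. There are $2^{t+s}$ types, and $c\le b$ implies $\type(c)\le\type(b)$.

\paragraph{The problem.}
Let $C_\sigma$ be the set of minimal costs of $\sigma$-plays. It is finite by Dickson's lemma, and the cost of every $\sigma$-play is above one of its elements. A $\sigma$-play with cost in $C_\sigma$ is \emph{Pareto-optimal}.

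\medskip\noindent
{\bf Problem.} The \emph{SPS problem} asks whether there is a strategy $\sigma$, called a \emph{solution}, all of whose Pareto-optimal plays belong to $\Omega_0$.

\begin{theorem}\label{thm:main}
The SPS problem for parity SP games is \NEXP-complete. It can be solved in nondeterministic time $(2nW)^{\poly(t+m)}$. If there is a solution, then there is one with exponential memory size.
\end{theorem}

The exponent in the running time does not depend on $n$. We can therefore take products with automata or counters of exponential size, which also brings in objectives that are not prefix-independent.

\begin{theorem}\label{thm:other}
With the targets of Player~$1$ still measured by the single function $w\colon E\to\nat$, the SPS problem is \NEXP-complete in each of the following cases. All numbers are encoded in binary.
\begin{enumerate}
\item[(a)] $\Omega_0,\dots,\Omega_s$ are given by nondeterministic B\"uchi automata.
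\item[(b)] $\Omega_1,\dots,\Omega_s$ are parity objectives, and $\Omega_0$ is a Boolean combination of constraints ``the target $R_j$ is reached with $u_j$-weight at most $B_j$'', each with its own function $u_j\colon E\to\nat$.
\item[(c)] $s=0$, and $\Omega_0$ requires the limit inferior of the average of a function $u\colon E\to\mathbb Z$ to be at least an integer $\nu$.
\end{enumerate}
\end{theorem}

In the model of~\cite{BBR}, we have $s=0$, Player~$0$ has a target $T_0$, and $\val(\rho)=\cost_{T_0}(\rho)$. The \emph{deadline problem} with bound $B$ asks for a strategy whose Pareto-optimal plays all satisfy $\val(\rho)\le B$. Let $B^*\in\natinf$ be the least $B\in\nat$ for which there is one, with $B^*=\infty$ if there is no such $B$.

\begin{theorem}\label{thm:value}
In this model, $B^*$ is finite if and only if Player~$0$ has a strategy whose Pareto-optimal plays all visit $T_0$. Deciding this is \NEXP-complete. If $B^*$ is finite, it is at most exponential in the size of the game. Hence $B^*$ is computable in polynomial time with a \NEXP\ oracle.
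\end{theorem}

\begin{theorem}\label{thm:neg}
The deadline problem is undecidable when the single weight function has values in $\mathbb Z$. This holds for $B=0$, a fixed graph and fixed targets, with only two edge weights depending on the input.
\end{theorem}

\paragraph{Example.}
Let $x,x',y,y'$ be sinks, let $T_1=\{x,x'\}$ and $T_2=\{y,y'\}$, and let $\Omega_0$ consist of the plays ending in $x$ or $y'$. From $v_0$, Player~$1$ can move to $x$ with weight $k$, to $y$ with weight $2k$, or to $v_1$. At $v_1$, Player~$0$ can take a self-loop of weight $1$ or move to $v_2$. At $v_2$, Player~$1$ chooses $x'$ or $y'$. All other weights are $0$.

If Player~$0$ loops $j$ times, the plays in $\Omega_0$ have costs $(k,\infty)$ and $(\infty,j)$, and the other plays have costs $(j,\infty)$ and $(\infty,2k)$. This is a solution exactly when $k<j<2k$. So a solution can be destroyed both by deleting a cycle and by inserting one.

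\subsection{Tools}

\paragraph{Safe positions.}
A \emph{position} is a triple $(v,\tau,p)\in V\times\nat\times\natinf^t$ in which the finite components of $p$ are at most $\tau$. The \emph{record} of a history is the position $\rec(h)=(\last(h),w(h),\cost(h))$. For a cost $b$, let $(\tau,p)\oplus b$ have the Boolean components of $b$ and the time components $\min(p_i,\tau+b_i)$. This is the cost obtained by continuing a history with record $(v,\tau,p)$ by a play from $v$ of cost $b$.

Let $C$ be a finite set of costs. The position $(v,\tau,p)$ is \emph{$C$-safe} if Player~$0$ has a strategy from $v$ such that every consistent play $\rho$ satisfies
\[
\rho\in\Omega_0\qquad\text{or}\qquad c<(\tau,p)\oplus\cost(\rho)\ \text{ for some } c\in C.
\]
A $C$-safe position clearly remains $C$-safe when $\tau$ increases. We put
\[
U_C(\tau,p)=\{v\mid (v,\tau,p)\text{ is $C$-safe, and $v\notin T_i$ whenever $p_i=\infty$}\}.
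\]
This set grows with $\tau$. It is constant once $\tau$ exceeds all finite time components in $C$, since the comparisons above then no longer depend on $\tau$.

\paragraph{Witnesses.}
Let $F$ be a finite non-empty set of plays, and let $\cost(F)$ be the set of their costs. A \emph{branching point} of $F$ is the longest common prefix of two distinct plays of $F$. We call $F$ a \emph{witness family} if
\begin{enumerate}
\item[(W1)] every branching point ends in $V_1$;
\item[(W2)] $F\subseteq\Omega_0$;
\item[(W3)] every prefix of a play of $F$ has a $\cost(F)$-safe record.
\end{enumerate}

\begin{lemma}\label{lem:witness}
If $\sigma$ is a solution, there is a witness family with $|C_\sigma|$ plays. If there is a witness family, there is a solution.
\end{lemma}

\begin{proof}
Given a solution $\sigma$, choose one $\sigma$-play for each cost in $C_\sigma$. Conditions (W1) and (W2) are immediate. Every $\sigma$-play outside $\Omega_0$ is dominated by an element of $C_\sigma$, so the behavior of $\sigma$ after a $\sigma$-history $h$ shows that $\rec(h)$ is $C_\sigma$-safe.

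Given a witness family $F$, let Player~$0$ follow $F$, which is unambiguous by (W1). If Player~$1$ leaves $F$ after a prefix $h$, Player~$0$ uses the strategy showing that $\rec(h)$ is safe. All plays of $F$ are consistent with the resulting strategy, and every consistent play outside $\Omega_0$ is dominated by one of them.
\end{proof}

\paragraph{Pumpable histories.}
A history $h$ is \emph{pumpable} if it has a prefix $g$ such that
\[
\last(g)=\last(h),\qquad \cost(g)=\cost(h),\qquad 1\le w(h)-w(g)\le nW.
\]
We fix one such prefix and call it $\back(h)$. A history that visits some target for the first time at its last vertex is not pumpable. Throughout the paper,
\[
D=(t+1)nW.
\]

\begin{lemma}\label{lem:pump}
Every history $h$ with $w(h)\ge D$ has a pumpable prefix of weight greater than $w(h)-D$.
\end{lemma}

\begin{proof}
For each weight attained along $h$, take the shortest prefix with that weight. Consecutive weights differ by at least $1$ and at most $W$. So there are at least $(t+1)n+1$ such prefixes, and the last $(t+1)n+1$ of them have weight at least $w(h)-D$. The cost changes at most $t$ times along $h$, so $n+1$ consecutive ones among them have the same cost. Two of these end in the same vertex, and the longer one is as required.
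\end{proof}

\section{Slowing Down a Strategy}\label{sec:slow}

\subsection{Inserting Cycles}

Player~$0$ cannot force a cycle to be repeated, because Player~$1$ may own some of its vertices. He can, however, forget that the cycle was played. This imposes a lower bound on the delay, which Player~$1$ can match exactly by repeating the cycle.

A \emph{delay function} for $\sigma$ is a bounded map $\delta$ from the $\sigma$-histories to the non-negative multiples of $(nW)!$ such that $\delta(v_0)=0$ and $\delta(hv)\ge\delta(h)$, with equality unless $hv$ is pumpable. For a $\sigma$-play $\rho$, we obtain $\cost^\delta(\rho)$ from $\cost(\rho)$ by adding $\delta(h_i)$ to each finite time component $i$, where $h_i$ is the shortest prefix of $\rho$ ending in $T_i$.

\begin{lemma}\label{lem:delay}
For every strategy $\sigma$ and delay function $\delta$, there is a strategy $\sigma'$ such that:
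\begin{enumerate}
\item[(a)] every $\sigma'$-play $\rho'$ has a common suffix with a $\sigma$-play $\rho$ whose cost has the same type and which satisfies $\cost^\delta(\rho)\le\cost(\rho')$;
\item[(b)] for every $\sigma$-play $\rho$, some $\sigma'$-play has cost exactly $\cost^\delta(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The strategy $\sigma'$ stores a $\sigma$-history $g$, initially $v_0$, with the same last vertex and the same visited targets as the actual history. It plays $\sigma(g)$. The \emph{lag} is the weight of the actual history minus $w(g)$. After a move to $v$, the stored history becomes $gv$, unless the lag is less than $\delta(gv)$. In that case we \emph{rewind}: the stored history becomes $\back(gv)$.

We have the invariant that the lag is at least $\delta(g)$. Indeed, a rewind implies $\delta(gv)>\delta(g)$, so $gv$ is pumpable and the rewind is well defined. Moreover $\back(gv)$ is a prefix of $g$, so the invariant is preserved.

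(a) Each rewind increases the lag, and none occurs once the lag reaches $\max\delta$. Along $\rho'$ there are thus finitely many rewinds, and the stored history converges to a $\sigma$-play $\rho$ having a common suffix with $\rho'$. A rewind preserves the cost of the stored history, so it never erases a first visit to a target. When $\rho'$ first visits $T_i$, the stored history is therefore the prefix $h_i$ of $\rho$, and the lag is at least $\delta(h_i)$. The Boolean components of the two costs agree by prefix-independence.

(b) Let Player~$1$ move so that the stored history remains a prefix of $\rho$. We claim that when a prefix $h$ is stored for the first time, the lag is exactly $\delta(h)$. Assume this for $h$, and let $hv$ be the next prefix. Each rewind at $hv$ is followed by the same cycle, with no rewind on the way. The weight of this cycle is at most $nW$, so it divides $\delta(hv)-\delta(h)$. The lag thus reaches exactly $\delta(hv)$. Applying the claim to the prefixes $h_i$ gives (b).
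\end{proof}

\subsection{Transferring Safety}

As a first application, we show that safety does not depend on the exact values of components lying $D$ or more time units in the future. The reason is that a play which lasts that long can be made to last as long as we wish.

\begin{lemma}\label{lem:transfer}
Let $C,C'$ be finite sets of costs, and let $(v,\tau,p)$ and $(v,\tau',p')$ be positions such that $p$ and $p'$ have the same set $I$ of finite components. Suppose that for every $c\in C$ with $c\le p$, there is $c'\in C'$ of the same type such that
\begin{enumerate}
\item[(i)] for $i\in I$, we have $c'_i\le p'_i$, strictly if $c_i<p_i$;
\item[(ii)] for $i\notin I$ with $c_i<\tau+D$, we have $c'_i-\tau'\le\max(c_i-\tau,-1)$.
\end{enumerate}
If $(v,\tau,p)$ is $C$-safe, then $(v,\tau',p')$ is $C'$-safe.
\end{lemma}

\begin{proof}
Take $v$ as initial vertex, and let $\sigma$ show that $(v,\tau,p)$ is $C$-safe. Let $M$ be a positive multiple of $(nW)!$ exceeding all finite time components in $C'$. Put $\delta(h)=M$ if $h$ has a pumpable prefix, and $\delta(h)=0$ otherwise. Let $\sigma'$ be given by Lemma~\ref{lem:delay}.

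Consider a $\sigma'$-play $\rho'\notin\Omega_0$ and its associated $\sigma$-play $\rho$, which is also outside $\Omega_0$. The costs $b=(\tau,p)\oplus\cost(\rho)$ and $b'=(\tau',p')\oplus\cost(\rho')$ have the same type. Some $c\in C$ satisfies $c<b$, hence $c\le p$. Let $c'$ be given by the hypothesis. We show that $c'\le b'$, strictly in each component where $c$ is strictly below $b$.

For Boolean components, and when $b_i=\infty$, this follows from the equalities of types. For $i\in I$ it is (i). Let $i\notin I$ with $b_i<\infty$. If $b_i-\tau\ge D$, Lemma~\ref{lem:pump} gives $\delta(h_i)=M$, so $b'_i\ge M>c'_i$. Otherwise $c_i\le b_i<\tau+D$, and (ii) gives
\[
c'_i-\tau'\le\max(c_i-\tau,-1)\le b_i-\tau\le b'_i-\tau'.
\]
The middle inequality is strict if $c_i<b_i$. Hence $c'<b'$.
\end{proof}

\section{Bounding the Number of Pareto-Optimal Costs}\label{sec:number}

This section contains the main argument of the paper. We set
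\[
\Lambda=2^{2t+s}D,\qquad \Gamma=4t\Lambda,\qquad L=2\Lambda\Gamma^t,\qquad K=2^s(tL+1)^t.
\]
Thus $K=(2^{t+s}nW)^{O(t^2)}$.

\begin{theorem}\label{thm:front}
In every SP game and for every strategy $\sigma$, there is a strategy $\sigma'$ such that $|C_{\sigma'}|\le K$ and every Pareto-optimal $\sigma'$-play has a common suffix with a Pareto-optimal $\sigma$-play. In particular, if $\sigma$ is a solution, then so is $\sigma'$.
\end{theorem}

The idea is to cut every play into phases of duration less than $L$. At each cut, the play waits until all Pareto-optimal plays that are ahead of it have made their last first visit to a target. The cuts have to meet two requirements. They must avoid the moments at which a play relies on an imminent visit by another play. In addition, a play that is componentwise ahead of another one within a phase must not be cut before it.

We fix $\sigma$ and write $C=C_\sigma$. For a cost or a vector $b\in\natinf^t$ and for $\tau\in\nat$, let $b|\tau\in\natinf^t$ keep the time components that are less than $\tau$ and replace the others by $\infty$. If $g$ is a prefix of a play of cost $b$, then
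\begin{equation}\label{eq:known}
b|w(g)=\cost(g)|w(g).
\end{equation}

\subsection{Cutting Plays into Phases}

For $p\in\natinf^t$, a non-empty set $J\subseteq\{1,\dots,t\}$ and a type $\gamma$, let
\[
\theta(p,J,\gamma)=\min\Bigl\{\max_{i\in J}c_i\Bigm| c\in C,\ c\le p,\ \type(c)=\gamma\Bigr\},
\]
with $\min\emptyset=\infty$. A time $\tau$ is \emph{quiet for $p$} if no value $\theta(p,J,\gamma)$ lies in $[\tau,\tau+D)$. For fixed $p$ there are fewer than $2^{2t+s}$ such values, and each excludes at most $D$ times. So any $\Lambda$ consecutive times include one that is quiet for $p$.

Let $a\in\nat$ and $p\in\natinf^t$. Put $S=\{i\mid a\le p_i<\infty\}$ and $k=|S|$. We call $p$ \emph{$a$-admissible} if $p_i-a<2\Lambda\Gamma^{k-1}$ for all $i\in S$. In this case the integer
\[
r_a(p)=\Gamma^k-\sum_{i\in S}(p_i-a)
\]
satisfies $\Gamma^k/2<r_a(p)\le\Gamma^k$. We let $\kappa_a(p)$ be the least time that is quiet for $p$ and satisfies
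\[
\Lambda\, r_a(p)\le\kappa_a(p)-a<\Lambda\,(r_a(p)+1).
\]
It is the planned end of a phase that started at time $a$, when the visits so far are described by $p$. For $a$-admissible $p$ and $q$,
\begin{equation}\label{eq:mono}
q|a=p|a\ \text{ and }\ q<p\quad\Longrightarrow\quad\kappa_a(q)>\kappa_a(p).
\end{equation}
Indeed, the set $S$ of $q$ contains that of $p$. If the two sets are equal, the sum is smaller for $q$. If not, the exponent $k$ is larger for $q$. In both cases $r_a(q)>r_a(p)$.

\begin{lemma}\label{lem:cuts}
For every $b$ there is a unique sequence $0=a_0<a_1<\cdots$ such that, for all $j$:
\begin{itemize}
\item $b|\tau$ is $a_j$-admissible for $a_j\le\tau\le a_{j+1}$;
\item $\tau<\kappa_{a_j}(b|\tau)$ for $a_j\le\tau<a_{j+1}$, and $a_{j+1}=\kappa_{a_j}(b|a_{j+1})$.
\end{itemize}
Moreover $a_{j+1}-a_j<L$, and the terms that are at most $\tau$ depend only on $\tau$ and $b|\tau$.
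\end{lemma}

\begin{proof}
Let $a=a_j$. The vector $b|a$ is $a$-admissible, with $k=0$, and $a<\kappa_a(b|a)$. Suppose that $b|\tau$ is $a$-admissible, with $k$ finite components that are at least $a$, and that $a\le\tau<\kappa_a(b|\tau)$. We claim that $b|(\tau+1)$ is $a$-admissible and that $\tau+1\le\kappa_a(b|(\tau+1))$.

This is clear if $b|(\tau+1)=b|\tau$. Otherwise $b|(\tau+1)$ has $k'>k$ components in $[a,\tau]$, and
\[
\tau-a<\Lambda(\Gamma^k+1)\le2\Lambda\Gamma^{k'-1}.
\]
So it is $a$-admissible, and the claim follows from~\eqref{eq:mono}.

All values of $\kappa_a$ are less than $a+L$. Hence there is a first $\tau>a$ with $\tau=\kappa_a(b|\tau)$, and it is less than $a+L$. This time is $a_{j+1}$. Up to time $\tau$, the construction only inspects $b|\tau$.
\end{proof}

We call $a_1,a_2,\dots$ the \emph{cuts} of $b$, and the intervals $[a_j,a_{j+1})$, $j\ge0$, its \emph{phases}. Every cut $a$ is quiet for $b|a$. The \emph{window} of a cut $a$ is $[a,a+D)$. We say that $b$ is \emph{clean} if none of its time components lies in the window of one of its cuts.

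\subsection{Choosing the Delays}

To decide who waits for whom, we order the vectors lexicographically by their visits, taken in chronological order. Formally, let
\[
z(b)=\sum_{i:\,b_i<\infty}2^{-(tb_i+i)}.
\]
Then $z(b|\tau)$ is $z(b)$ truncated after $t\tau$ binary digits. For $p,q\in\natinf^t$, the inequality $q<p$ implies $z(q)>z(p)$. Put
\[
\rank(b,\tau)=\bigl|\{c\in C\mid z(c|\tau)>z(b|\tau)\}\bigr|.
\]
This number is $0$ for $\tau=0$ and is non-decreasing in $\tau$.

Fix a positive multiple $M$ of $(nW)!$ exceeding all finite time components in $C$. For $\tau\in\mathbb Z$, let $\Delta(b,\tau)=M\cdot\rank(b,a)$, where $a$ is the last cut of $b$ with $a\le\tau$. If there is no such cut, let $\Delta(b,\tau)=0$. The function $\Delta(b,\cdot)$ is non-decreasing and bounded by $M|C|$. For $\tau\ge0$, its value depends only on $\tau$ and $b|\tau$.

For a cost $b$, we define costs $b^-\le b^+$ of the same type as $b$ by
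\[
b^-_i=b_i+\Delta(b,b_i-D),\qquad b^+_i=b_i+\Delta(b,b_i)\qquad(b_i<\infty).
\]
If $b$ is clean, no cut lies in $(b_i-D,b_i]$, so $b^-=b^+$.

\begin{lemma}\label{lem:wait}
Let $a$ be a cut of $b$, and let $c\in C$ satisfy $c|a<b|a$. Then $c^+_i<\Delta(b,a)$ whenever $c_i<\infty$.
\end{lemma}

\begin{proof}
We have $z(c|a)>z(b|a)$. If $e\in C$ is counted in $\rank(c,\tau)$ for some $\tau$, then $z(e)>z(c)$. Hence $e\ne c$ and $z(e|a)\ge z(c|a)>z(b|a)$. Both $e$ and $c$ are therefore counted in $\rank(b,a)$. It follows that $\Delta(b,a)\ge\Delta(c,c_i)+M>c^+_i$.
\end{proof}

For a $\sigma$-history $h$, let $\delta(h)=\Delta(\cost(g),w(g))$, where $g$ is the longest pumpable prefix of $h$. Let $\delta(h)=0$ if there is none. By~\eqref{eq:known}, this value equals $\Delta(b,w(g))$ for the cost $b$ of any play extending $h$. So $\delta$ is a delay function. By Lemma~\ref{lem:pump}, every $\sigma$-play $\rho$ of cost $b$ satisfies
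\begin{equation}\label{eq:sandwich}
b^-\le\cost^\delta(\rho)\le b^+.
\end{equation}

\subsection{Preserving Domination}

The next lemma says that dominated plays stay dominated. It also disposes of the plays that are not clean, for which~\eqref{eq:sandwich} does not determine the new cost.

\begin{lemma}\label{lem:compare}
Let $b$ be the cost of a $\sigma$-play. If $b\notin C$ or $b$ is not clean, then $c^+<b^-$ for some $c\in C$.
\end{lemma}

\begin{proof}
Let $\tau$ be the first cut of $b$ whose window contains a time component of $b$. Put $\tau=\infty$ if $b$ is clean.

\emph{Choice of $c$.} We find $c\in C$ such that
\begin{enumerate}
\item[(1)] $\type(c)\le\type(b)$;
\item[(2)] if $b_i<\tau+D$, then $c_i\le b_i$ and $c_i<\tau$;
\item[(3)] $\type(c)\ne\type(b)$, or $c_i<b_i<\infty$ for some $i$.
\end{enumerate}
If $b$ is clean, then $b\notin C$, and any $c\in C$ with $c<b$ will do. Otherwise let $p=b|\tau$ and $J=\{i\mid\tau\le b_i<\tau+D\}\ne\emptyset$. Take $e\in C$ with $e\le b$. It shows that $\theta(p,J,\type(e))<\tau+D$. As $\tau$ is quiet for $p$, this value is less than $\tau$. Let $c$ attain it. Then $c\le p$, $\type(c)=\type(e)$, and $c_i<\tau\le b_i$ for $i\in J$. This gives (1)--(3).

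By (2), we have $c|x\le b|x$ for all integers $x\le\tau$. Let $a$ be the first cut of $b$ with $c|a\ne b|a$, or $\infty$ if there is none. Then $a\le\tau$, because for finite $\tau$ the vectors $c|\tau$ and $b|\tau$ differ on $J$.

\emph{The delays agree before $a$.} We claim that
\begin{equation}\label{eq:same}
\Delta(c,x)=\Delta(b,x)\qquad(0\le x<a).
\end{equation}
Let $a'$ be the start of the phase of $b$ that contains $x$. Then $c|a'=b|a'$, so $c$ and $b$ have the same cuts up to $a'$. Let $y$ be the first cut of $c$ after $a'$. If $y\le x$, then Lemma~\ref{lem:cuts} and~\eqref{eq:mono} give
\[
y<\kappa_{a'}(b|y)\le\kappa_{a'}(c|y)=y,
\]
which is absurd. So $y>x$, and~\eqref{eq:same} follows.

\emph{Comparison.} Let $b_i<\infty$, so that $c_i<\infty$ by (1).
\begin{itemize}
\item Suppose $b_i\ge a+D$. Then $a$ is finite and $c|a<b|a$. Lemma~\ref{lem:wait} gives $c^+_i<\Delta(b,a)\le b^-_i$.
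\item Suppose $b_i<a+D$. By (2), we have $c_i\le b_i$ and $c_i<\tau$. Also $c_i<a$: this is clear if $a=\tau$, and otherwise the window of $a$ does not contain $b_i$, so $b_i<a$. Every cut $a'\le c_i$ of $b$ precedes $\tau$ and is at most $b_i$. Its window does not contain $b_i$, so $a'\le b_i-D$. With~\eqref{eq:same}, we obtain
\[
\Delta(c,c_i)=\Delta(b,c_i)\le\Delta(b,b_i-D).
\]
Hence $b^-_i-c^+_i\ge b_i-c_i\ge0$.
\end{itemize}
Together with (1), this proves $c^+\le b^-$. By (3), the inequality is strict.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:front}}

Let $\sigma'$ be obtained from $\sigma$ and $\delta$ by Lemma~\ref{lem:delay}. Let $\rho'$ be a Pareto-optimal $\sigma'$-play, let $\rho$ be its associated $\sigma$-play, and let $b=\cost(\rho)$. Then $\cost(\rho')\ge b^-$ by~\eqref{eq:sandwich}. For every $c\in C$, some $\sigma'$-play has cost at most $c^+$, by Lemma~\ref{lem:delay}(b). Lemma~\ref{lem:compare} therefore shows that $b$ belongs to $C$ and is clean. In particular, $\rho$ is Pareto-optimal. Moreover $b^-=b^+=\cost^\delta(\rho)$ is the cost of a $\sigma'$-play, so $\cost(\rho')=b^+$. Thus
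\[
C_{\sigma'}\subseteq\{b^+\mid b\in C\}.
\]

It remains to count. Call a phase of $b$ \emph{active} if it contains a time component of $b$. The \emph{pattern} of $b$ consists of its type and, for each finite $b_i$, the pair $(\ell,o)$ such that $b_i$ lies in the $\ell$-th active phase, at distance $o$ from its start. As $1\le\ell\le t$ and $0\le o<L$, there are at most $K$ patterns. Since $C_{\sigma'}$ is an antichain, it suffices to prove that distinct $b,c\in C$ with the same pattern satisfy $c^+<b^+$ or $b^+<c^+$.

Let $x$ be such that $b|x=c|x$ and $b|(x+1)\ne c|(x+1)$. The phases of $b$ and $c$ that contain $x$ start at the same time $a$, and they are preceded by the same number of active phases. At least one of them is active, since one of the two costs has a component equal to $x$. If both were active, the common pattern would give $\{i\mid b_i=x\}=\{i\mid c_i=x\}$, contrary to the choice of $x$.

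By symmetry, assume that the phase $[a,y)$ of $b$ is not active. Then $c$ has a component equal to $x<y$, and
\[
c|y<c|a=b|a=b|y.
\]
A finite component $b_i$ is either less than $a$ or at least $y$. In the first case $c^+_i=b^+_i$. In the second case $c^+_i<\Delta(b,y)\le b^+_i$ by Lemma~\ref{lem:wait}. The two costs have the same type, so the second case occurs for every $i$ with $c_i=x$. Hence $c^+<b^+$. \qed

\section{Bounding the Costs of Witnesses}\label{sec:height}

Theorem~\ref{thm:front} gives few costs, but they may be very large. The \emph{height} of a witness family is the maximum of $0$, the finite time components of its costs, and the weights of its branching points. We set
\[
P=(nW)^n,\qquad H=n\bigl(KP+3(nW)^2\bigr)+2W+D,\qquad N=2KDH.
\]
Thus $N=(2^{t+s}nW)^{O(n+t^2)}$.

\begin{theorem}\label{thm:height}
An SP game has a solution if and only if it has a witness family with at most $K$ plays and height at most $N$.
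\end{theorem}

The proof shortens long intervals in which nothing happens. Witnesses that enter such an interval with the same cost may rely on each other, so we shorten them by the same amount. Witnesses that enter it with a smaller cost can be shortened more. We need the following fact on paths.

\begin{lemma}\label{lem:shorten}
For every $U\subseteq V$ there is an integer $P_U$ with $1\le P_U\le P$ and the following property. If $d\ge0$ is a multiple of $P_U$, and a path in $U$ has weight $X\ge n(d+3(nW)^2)$, then some path in $U$ with the same endpoints has weight $X-d$.
\end{lemma}

\begin{proof}
Consider the strongly connected components of the subgraph induced by $U$ that contain an edge of positive weight. The \emph{period} of such a component is the gcd of the weights of its simple cycles. It is at most $nW$. Let $P_U$ be the product of the periods.

The given path has a factor of weight $Y\ge X/n-W\ge d+2(nW)^2$ inside a single component. Let $\pi$ be its period. Choose a path in this component with the same endpoints as the factor, which visits all vertices of the component and has weight $Y_0\le n^2W$. Closing both paths with the same return path shows that $Y\equiv Y_0\pmod\pi$. Thus $Y-d-Y_0$ is a multiple of $\pi$ and is at least $(nW)^2$.

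By Schur's bound~\cite{Brauer}, if some positive integers are at most $x$, then every multiple of their gcd that is at least $x^2$ is a non-negative integer combination of them. We can therefore insert simple cycles of total weight $Y-d-Y_0$ into the chosen path. The result replaces the factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
One direction is in Lemma~\ref{lem:witness}. For the other, Theorem~\ref{thm:front} and Lemma~\ref{lem:witness} give a witness family with at most $K$ plays. Among these families, choose $F$ minimizing $\mu(F)$, defined as the sum of the finite time components of all plays plus the sum, over all pairs of distinct plays, of the weight of their branching point. Let $C=\cost(F)$.

We \emph{mark} the following times: $0$; the finite time components in $C$; the weights of the branching points; and, for each $v\in V$ and each cost $p$ of a prefix of a play of $F$, the least $\tau$ such that $(v,\tau,p)$ is a $C$-safe position, if there is one. There are at most $K(t+1)(n+1)\le2KD$ marks. Suppose that the height exceeds $N$. Then there are consecutive marks $\alpha<\beta$, both at most the height, with $\beta-\alpha>H$.

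\emph{The new family.} A play $\rho\in F$ is \emph{crossing} if it has a prefix of weight at least $\beta$. Its \emph{middle} is the path between its first and last prefixes with weight in $(\alpha,\beta)$, and its \emph{class} is $p=\cost(\rho)|\beta$. The middle has weight at least $\beta-\alpha-2W$. As $(\alpha,\beta)$ contains no mark, the middle contains neither a branching point nor a first visit to a target, and it stays in $U_C(\alpha+1,p)$.

List the classes as $p^1,p^2,\dots$ so that $p^j<p^k$ implies $j>k$. There are at most $K$ of them. For $U=U_C(\alpha+1,p^j)$, choose a multiple $d_j$ of $P_U$ in $((j-1)P,jP]$. By Lemma~\ref{lem:shorten}, we can shorten the middle of every crossing play of class $p^j$ by exactly $d_j$ while staying in $U$. We use the same replacement for equal middles of the same class, and we leave the other plays unchanged. Let $F'$ be the resulting family and $C'=\cost(F')$.

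Types are preserved, and so are time components that are at most $\alpha$. In class $p^j$, finite components that are at least $\beta$ decrease by $d_j$. Two plays that branch at a time at most $\alpha$ still branch at the same point. Two plays that branch at a time at least $\beta$ receive the same new middle. Hence $F'$ satisfies (W1) and (W2), and $\mu(F')<\mu(F)$. We reach a contradiction by proving (W3). In both applications of Lemma~\ref{lem:transfer} below, $c$ is the cost of a play of $F$ and $c'$ is the cost of its modified version.

\emph{Early prefixes.} Consider a prefix of a non-crossing play, or a prefix that ends no later than a new middle. Let $(v,\tau,p)$ be its record and $\tau_0=\min(\tau,\alpha+1)$. The finite components of $p$ are at most $\alpha$. The position $(v,\tau_0,p)$ is $C$-safe, by the choice of the marks and of the new middles. Apply Lemma~\ref{lem:transfer} with this position on both sides. Conditions (i) and (ii) only concern components $c_i<\alpha+1+D\le\beta$, and these are unchanged. So $(v,\tau_0,p)$ is $C'$-safe, and therefore so is $(v,\tau,p)$.

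\emph{Late prefixes.} Every other prefix comes from a prefix of a crossing play $\rho$, with record $(v,\tau,q)$ and $\tau\ge\beta$. Let $d$ be the amount removed from $\rho$. The new record is $(v,\tau-d,q')$, where $q'$ is obtained by subtracting $d$ from the finite components of $q$ that are at least $\beta$.

Let $c\in C$ with $c\le q$. If the play of cost $c$ is crossing, its class $c|\beta$ is at most the class $q|\beta$ of $\rho$, so it is shortened by at least $d$. Each finite component of $c$ therefore satisfies
\[
c'_i=c_i\le\alpha<\beta-d\qquad\text{or}\qquad c_i\ge\beta\ \text{ and }\ c'_i\le c_i-d.
\]
If $q_i\le\alpha$, then $c_i$ and $q_i$ are both unchanged, and (i) holds. If $\beta\le q_i<\infty$, then $q'_i=q_i-d\ge\beta-d$, and (i) holds in both alternatives. Finally, $c'_i-(\tau-d)$ is at most $-1$ in the first alternative and at most $c_i-\tau$ in the second, which gives (ii). So the new record is $C'$-safe.
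\end{proof}

\section{Complexity of the SPS Problem}\label{sec:complexity}

Until Section~\ref{sec:consequences}, we consider a parity SP game.

\subsection{Punishing Strategies}

For $x\in\nat$, let $A[x]$ be the arena that stores the record of the current history, with all finite numbers greater than $x$ replaced by $x+1$. It has at most $n(x+3)^{t+1}$ vertices. The stored cost is eventually constant along every play.

Let $C$ be a set of costs whose finite time components are at most $x$. The condition ``the play is in $\Omega_0$ or is dominated by an element of $C$'' depends only on the final stored cost and on which of the $m$ priorities occur infinitely often. The latest appearance record construction~\cite{GTW}, applied to these priorities, turns it into a parity condition with $O(m)$ priorities on an arena that is larger by a factor $2^{\poly(m)}$. The new priorities are computed using the current stored cost. Parity games have memoryless winning strategies, and those with $k$ vertices and $d$ priorities can be solved in time $k^{O(d)}$~\cite{GTW}.

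The next lemma shows that, to decide safety, we can always take $x=D+1$.

\begin{lemma}\label{lem:safety}
Whether $(v,\tau,p)$ is $C$-safe can be decided in time $(2nW)^{\poly(t+m)}$ times a polynomial in the length of the binary encoding of $C$, $\tau$ and $p$.
\end{lemma}

\begin{proof}
Let $p^\circ$ be $p$ with all finite components replaced by $1$. For each $c\in C$ with $c\le p$, define $c^\circ$ of the same type by setting, for finite $c_i$,
\[
c^\circ_i=\begin{cases}
0&\text{if }c_i<p_i<\infty,\\
1&\text{if }c_i=p_i,\\
1+\min\bigl(D,\max(c_i-\tau,-1)\bigr)&\text{if }p_i=\infty.
\end{cases}
\]
Let $C^\circ$ be the set of these costs. Lemma~\ref{lem:transfer} applies in both directions, so $(v,\tau,p)$ is $C$-safe if and only if $(v,1,p^\circ)$ is $C^\circ$-safe. We decide the latter in $A[D+1]$.
\end{proof}

\subsection{Finite-Memory Solutions}

\begin{proposition}\label{prop:memory}
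If a parity SP game has a solution, it has one with memory size exponential in the size of the game.
\end{proposition}

\begin{proof}
Take $F$ from Theorem~\ref{thm:height} and view it as a tree of plays in $A[N]$. Let $k$ be the number of vertices of this arena. The $\cost(F)$-safety of a record depends only on its image in $A[N]$.

Delete cycles of $A[N]$ from each segment that runs from the root, or from a successor of a branching point, to the next branching point. Replace each final infinite segment by a lasso of length $O(k^2)$ that uses only vertices of this segment and visits the same vertices infinitely often. Costs and conditions (W1)--(W3) are preserved.

The strategy of Lemma~\ref{lem:witness} now needs $O(Kk^2)$ memory states to follow the witnesses. After a deviation, it needs $k\cdot2^{\poly(m)}$ states to play a winning strategy of the parity game above. Both $K$ and $k$ are at most exponential.
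\end{proof}

\subsection{\NEXP-Completeness}

The bound $N$ has $n$ in its exponent. To obtain the running time of Theorem~\ref{thm:main}, we write times in binary and guess only the points of the witness tree at which something changes.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm guesses a set $C$ of at most $K$ costs, with finite time components at most $N$. It also guesses a rooted tree with $O(Knt)$ nodes, labeled by positions with time at most $N+W$. It checks the following conditions.
\begin{enumerate}
\item The root has label $\rec(v_0)$, and every label $(v,\tau,p)$ satisfies $v\in U_C(\tau,p)$.
\item Every tree edge from $(v,\tau,p)$ to $(v',\tau',p')$ is a step or a stretch. It is a \emph{step} if $(v,v')\in E$ and the second label is the record obtained from the first by taking this edge. It is a \emph{stretch} if $p'=p$ and some path from $v$ to $v'$ in $U_C(\tau,p)$ has weight $\tau'-\tau$.
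\item If a node has several children, its vertex is in $V_1$ and its outgoing edges are steps to distinct vertices.
\item Every leaf $(v,\tau,p)$ is assigned a cost $c\in C$ with time components $p$, such that some infinite path from $v$ in $U_C(\tau,p)$ belongs to $\Omega_0$ and has the Boolean components of $c$. Every element of $C$ is assigned to some leaf.
\end{enumerate}

\emph{Correctness.} If the checks succeed, expand the stretches and the leaves into paths. Since $U_C(\tau,p)$ grows with $\tau$, we obtain a witness family with cost set $C$, and hence a solution.

Conversely, take $F$ from Theorem~\ref{thm:height} and let $C=\cost(F)$. In the tree of prefixes of $F$, keep the root, the branching points and their successors. Also keep both ends of every edge along which the pair $(\cost(h),U_C(w(h),\cost(h)))$ changes. This pair changes at most $(t+1)(n+1)$ times along a play, and only on edges that start at a time at most $N$. Consecutive kept nodes are adjacent, or the pair is constant between them. It is also constant after the last kept node of each play. The kept nodes thus form a tree that passes the checks.

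\emph{Running time.} The sets $U_C(\tau,p)$ are computed by Lemma~\ref{lem:safety}. To check a stretch, subdivide the edges inside $U_C(\tau,p)$ so that all weights are $0$ or $1$. Let $Z$ be the Boolean reachability matrix for paths of weight $0$, and $R$ the adjacency matrix for edges of weight $1$. Paths of weight $x$ are described by $Z(RZ)^x$, which is computed with $O(\log N)$ matrix products. Note that $\log N$ is polynomial in $n$, $t$, $s$ and $\log W$. To check a leaf, guess the set of vertices visited infinitely often. Verify that it is reachable inside $U_C(\tau,p)$, that it induces a strongly connected subgraph with at least one edge, and that its priorities are as required. The total time is $(2nW)^{\poly(t+m)}$.

\emph{Hardness.} The SPS problem with Boolean reachability objectives for both players is \NEXP-hard~\cite{BRT}. Given an instance, put weight $0$ on all edges and use two copies of the arena to remember whether the target of Player~$0$ has been visited. His objective becomes a B\"uchi condition, and $s=0$.

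The memory bound is Proposition~\ref{prop:memory}.
\end{proof}

\subsection{Other Objectives and the Optimal Deadline}\label{sec:consequences}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
In all three cases, Player~$0$'s objective can express Boolean reachability on the doubled arena above. This gives hardness. For the upper bounds, note that a product with a deterministic automaton preserves strategies and costs.

(a) A B\"uchi automaton with $k$ states can be turned in exponential time into a deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities~\cite{Piterman}. The product with all these automata is a parity SP game in which $n$ is exponential, while $t$ and $m$ are polynomial. The running time of Theorem~\ref{thm:main} is thus exponential.

(b) For each constraint, store its current weight in $\{0,\dots,B_j\}$, or one of the absorbing states ``met'' and ``failed''. The product has exponential size. The set of constraints that are met is eventually constant, so $\Omega_0$ becomes a B\"uchi condition. We conclude as in (a).

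(c) The objective is prefix-independent, so Theorem~\ref{thm:height} applies. The algorithm uses parity only to check leaves and to decide safety. For a leaf, we now look for a reachable cycle of average $u$-weight at least $\nu$. For safety, give $u$-weight $\nu$ to every edge of $A[D+1]$ whose source stores a cost dominated by an element of $C^\circ$. As the stored cost is eventually constant, the winning condition becomes a mean-payoff condition with threshold $\nu$. Such games are solved in pseudo-polynomial time~\cite{ZP}, which is exponential in our input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
If $B^*$ is finite, all Pareto-optimal plays of a corresponding strategy visit $T_0$. Conversely, suppose that some strategy has this property. On the doubled arena it is a solution for a B\"uchi objective. By Proposition~\ref{prop:memory}, we may assume that it has exponential memory. Its plays are then the plays of a product graph with exponentially many vertices, say $k$.

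Suppose that a Pareto-optimal play $\rho$ has $\val(\rho)\ge(t+1)kW$. Apply Lemma~\ref{lem:pump} in the product graph to the shortest prefix visiting $T_0$. It gives a cycle of positive weight with no first visit to any of $T_1,\dots,T_t$. This cycle ends before $T_0$ is visited, because the vertices remember that visit. If some target of Player~$1$ is first visited after the cycle, deleting the cycle gives a consistent play that dominates $\rho$. Otherwise, repeating the cycle forever gives a consistent play with the same cost that avoids $T_0$. Both are impossible, so $B^*<(t+1)kW$.

Finiteness is thus decided by Theorem~\ref{thm:main}, and it is \NEXP-hard already when all weights are $0$. If $B^*$ is finite, binary search finds it with polynomially many instances of the deadline problem.
\end{proof}

\section{Negative Weights}\label{sec:neg}

We now allow $w\colon E\to\mathbb Z$ and prove Theorem~\ref{thm:neg}. Costs are still measured at first visits. We encode a cyclic run of a counter machine by a set of Pareto-optimal plays, one for each step. Domination only enforces inequalities between consecutive configurations, but a conserved quantity turns them into equalities. This last device is familiar from lossy counter machines~\cite{Mayr}. As in the hardness proofs of~\cite{BRT}, Player~$0$ obtains many independent choices from the many paths that Player~$1$ has to one vertex.

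\subsection{Conservative Counter Machines}

A \emph{conservative machine} has a finite set of states $Q$, a map $\eta\colon Q\to\mathbb Z$, and instructions $(q,i,u,q')$ with $i\in\{1,\dots,4\}$ and $u=\eta(q')-\eta(q)$. Some instructions are declared to be \emph{zero tests}. An instruction leads from $(q,x)$ to $(q',x+ue_i)$, where $e_i$ is the $i$-th unit vector. Both vectors must lie in $\nat^4$, and a zero test requires $x_i=0$. A \emph{cyclic run} is a non-empty run from some configuration to itself.

\begin{lemma}\label{lem:machine}
It is undecidable whether a conservative machine has a cyclic run. This holds for a family of machines with the same states and instructions, except for the amounts $u$ of two instructions, in which every cyclic run visits a fixed state $q_0$.
\end{lemma}

\begin{proof}
There is a fixed two-counter machine for which it is undecidable, given $k$, whether it halts from the counter values $(k,0)$~\cite{Minsky}. Simulate it on counters $1$ and $2$, and increment counter $3$ at every step. After it halts, empty counters $1$, $2$ and $3$ in three successive loops, each left by a zero test, and enter $q_0$. From $q_0$, add $k$ to counter $1$ and restart. Follow every update of counters $1$ to $3$ by the opposite update of counter $4$. The machine is conservative, with $\eta=0$ except on the states between two such updates.

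A cyclic run cannot stay in the simulation, where counter $3$ grows, nor in one of the emptying loops. So it passes through $q_0$, where it arrives with the first three counters equal to $0$. It then contains a halting computation from $(k,0)$. Conversely, a halting computation gives a cyclic run when counter $4$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:neg}}

\paragraph{The game.}
Take a machine from Lemma~\ref{lem:machine}. The targets of Player~$1$ are $X_1,\dots,X_4$, a target $Y_q$ for each state $q$, and two further targets $I$ and $Z$. Vertices belong only to the targets indicated, and unspecified weights are $0$. We call the weight of the current history its \emph{level}.

A \emph{tuner} is a vertex of Player~$0$ with one exit and two cycles, of weights $1$ and $-1$. It lets him choose any level or stay forever. A \emph{guard} is a vertex of Player~$1$ with an additional edge to a sink in $Z$. From $v_0$, Player~$1$ can move to:
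\begin{itemize}
\item the \emph{reference} sink, which belongs to $T_0$, $I$, $Z$ and $X_1,\dots,X_4$;
\item the \emph{request} sink, which belongs to $Y_{q_0}$;
\item a path of two vertices of Player~$1$, each with a self-loop of weight $1$, which leads to a vertex $\mathit{pick}\in I$ of Player~$0$.
\end{itemize}
Exactly $\ell+1$ histories reach $\mathit{pick}$ at level $\ell$. There, Player~$0$ chooses an instruction $(q,i,u,q')$ and enters its gadget. For each $j\ne i$ in turn, the gadget has a tuner, a guard and a vertex of $X_j$. It continues with a fourth tuner and a fourth guard. From this guard, Player~$1$ has two options besides the sink in $Z$:
\begin{itemize}
\item \emph{accept}: move to a vertex of $X_i$, which is followed by a tuner and a sink in $Y_q$. For a zero test, the vertex of $X_i$ belongs to $T_0$. For any other instruction, the sink does.
\item \emph{challenge}: take an edge of weight $u$ to a sink in $X_i$ and $Y_{q'}$.
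\end{itemize}
Only two edge weights depend on $k$. We take $B=0$, and call a play \emph{good} if its value is at most $0$ and \emph{bad} otherwise.

For any strategy and any $\ell\in\nat$, finitely many consistent plays have $\cost_I\le\ell$. The plays avoiding $I$ have only two different costs. So there is no infinite decreasing chain of costs, and every consistent play is Pareto-optimal or dominated by a Pareto-optimal play. A strategy is therefore a solution if and only if each of its bad plays is dominated by one of its good plays.

\paragraph{From a cyclic run to a solution.}
Suppose that there is a cyclic run with $\ell+1$ steps. Assign its steps to the $\ell+1$ histories that reach $\mathit{pick}$ at level $\ell$. For a step from $(q,x)$, Player~$0$ chooses its instruction, tunes the level to $x_j$ for each counter $j$, and tunes it to $-1$ after an accept. After all other histories reaching $\mathit{pick}$, he stays forever in the first tuner of some gadget.

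All accepting plays are good. The request is dominated by the accepting play of a step leaving $q_0$. The challenge of a step is dominated by the accepting play of the next step: their costs agree except on $Y_{q'}$, where they are $x_i+u\ge0$ and $-1$. Every other bad play has non-negative costs, visits no $Y_q$, and misses some $X_j$. It is dominated by the reference play.

\paragraph{From a solution to a cyclic run.}
Fix a solution. A play that leaves at a guard is bad, and the only good play visiting $Z$ is the reference play. Hence every guard is reached at a non-negative level.

A good play visiting $Y_q$ must be an accepting play of some instruction $(q,i,u,q')$. Its costs for $X_1,\dots,X_4$ form a vector $x\in\nat^4$. If the instruction is a zero test, the value of the play is $x_i$, so $x_i=0$. The corresponding challenge is consistent with the strategy and bad. It is thus dominated by a good play visiting $Y_{q'}$, whose vector $x'$ satisfies $x'\le x+ue_i$. Consequently
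\[
\sum_jx'_j-\eta(q')\le\sum_jx_j-\eta(q),
\]
with equality only if $x'=x+ue_i$, in which case the machine has a step from $(q,x)$ to $(q',x')$.

The request is bad, so some good play visits $Y_{q_0}$. Starting from it, we obtain an infinite sequence of configurations along which the integer $\sum_jx_j-\eta(q)$ does not increase. This integer is bounded from below, so it is eventually constant. From then on, the sequence is a run of the machine within a finite set of configurations, and it contains a cyclic run. \qed

\section{Conclusion and Future Work}\label{sec:conclusion}

When the follower measures all his targets with one non-negative weight function, Stackelberg-Pareto synthesis needs no deadline. It remains \NEXP-complete for $\omega$-regular specifications and for several quantitative ones, and the optimal deadline can be computed. Non-negativity cannot be dropped, even with a single weight function.

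Theorems~\ref{thm:front} and~\ref{thm:height} hold for all prefix-independent objectives. Further objectives can thus be handled as soon as one can decide safety and check the leaves of the witness tree.

Our proofs use the common clock to order the visits of different plays, so they do not cover separate weight functions for the follower's targets. We also leave open whether the exponent $O(t^2)$ in Theorem~\ref{thm:front} can be lowered to $O(t)$, and how few targets suffice for Theorem~\ref{thm:neg}.

\begin{thebibliography}{99}

\bibitem{Brauer} A.~Brauer. On a problem of partitions. \emph{American Journal of Mathematics} 64, 1942.

\bibitem{BBR} T.~Brihaye, V.~Bruy\`ere, G.~Reghem. Stackelberg-Pareto synthesis with quantitative reachability objectives. arXiv:2308.09443. Conference version in \emph{Reachability Problems}, 2023.

\bibitem{BFRT} V.~Bruy\`ere, B.~Fievet, J.-F.~Raskin, C.~Tamines. Stackelberg-Pareto synthesis (extended version). arXiv:2203.01285.

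\bibitem{BFGR} V.~Bruy\`ere, E.~Filiot, C.~Grandmont, J.-F.~Raskin. An automata-based approach to games with $\omega$-automatic preferences. arXiv:2602.08549, 2026.

\bibitem{BGR} V.~Bruy\`ere, C.~Grandmont, J.-F.~Raskin. As soon as possible but rationally. In \emph{CONCUR}, 2024. Revised version: arXiv:2403.00399.

\bibitem{BRT} V.~Bruy\`ere, J.-F.~Raskin, C.~Tamines. Stackelberg-Pareto synthesis. In \emph{CONCUR}, 2021. arXiv:2102.08925.

\bibitem{CFGR} R.~Condurache, E.~Filiot, R.~Gentilini, J.-F.~Raskin. The complexity of rational synthesis. In \emph{ICALP}, 2016.

\bibitem{FGR} E.~Filiot, R.~Gentilini, J.-F.~Raskin. The adversarial Stackelberg value in quantitative games. In \emph{ICALP}, 2020.

\bibitem{FKL} D.~Fisman, O.~Kupferman, Y.~Lustig. Rational synthesis. In \emph{TACAS}, 2010.

\bibitem{GTW} E.~Gr\"adel, W.~Thomas, T.~Wilke, editors. \emph{Automata, Logics, and Infinite Games}. LNCS 2500, Springer, 2002.

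\bibitem{KPV} O.~Kupferman, G.~Perelli, M.~Y.~Vardi. Synthesis with rational environments. \emph{Annals of Mathematics and Artificial Intelligence} 78, 2016.

\bibitem{Mayr} R.~Mayr. Undecidable problems in unreliable computations. \emph{Theoretical Computer Science} 297, 2003.

\bibitem{Minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Piterman} N.~Piterman. From nondeterministic B\"uchi and Streett automata to deterministic parity automata. \emph{Logical Methods in Computer Science} 3(3), 2007.

\bibitem{ZP} U.~Zwick, M.~Paterson. The complexity of mean payoff games on graphs. \emph{Theoretical Computer Science} 158, 1996.

\end{thebibliography}

\end{document}
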